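\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\PL}{\mathcal P_L}
\newcommand{\RL}{\mathcal R_L}
\newcommand{\WL}{\mathcal W_L}
\newcommand{\AL}{\mathcal A_L}
\newcommand{\ML}{\mathcal M_L}
\newcommand{\KL}{\mathcal K_L}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\reaper}{\textsc{reaper}}

\title{Sharp Error Bounds for Robust PCA via Regularized \reaper}
\author{Claude}
\date{Autonomous unpublished manuscript}

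\begin{document}
\maketitle

\begin{abstract}
The regularized \reaper{} model of Beinert and Steidl fits a subspace to data in $\R^n$ by convex optimization, without knowing the dimension of the subspace. The available error estimates for this model, and for \reaper{} itself, scale with the sum of the distances of the inliers from the target subspace. For dense noise, they deteriorate with $n$ and do not improve when more data are collected.

In this paper, we replace this sum by the largest total residual in a single direction, which can be smaller by a factor of order $\sqrt n$. On an explicit interval of regularization parameters, every minimizer has exactly the correct rank. Our bounds have sharp constants in the spectral and the trace norm. In the Frobenius and the trace norm, no estimator has a worst-case error that is six times smaller. We then allow for outliers and take cancellations in the noise into account. As a consequence, the model attains the minimax rate for spiked covariances up to a constant noise level per coordinate.

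\medskip\noindent
\textbf{Keywords.} Robust PCA, regularized \reaper, subspace perturbation, rank recovery, minimax rate

\noindent
\textbf{AMS subject classification.} 62H25, 90C25, 62C20
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) fits a subspace by least squares, so a few gross errors can spoil the result. Many robust substitutes use unsquared distances instead; see \cite{LM18} for a survey. One may minimize their sum directly over the Grassmannian. The landscape of this nonconvex problem was studied in \cite{MZL19}, and global convergence of a reweighting scheme for noiseless inliers was recently shown in \cite{LLMZ25}. A different route is Tyler's M-estimator, whose phase transition is the subject of \cite{LZ26}. Convex models include outlier pursuit \cite{XCS12} and the M-estimator of \cite{ZL14}. For the latter, Coudron and Lerman \cite{CL12} proved the rate $N^{-1/2+\varepsilon}$ for $N$ samples in $\R^n$ and a sample complexity of order $n^{2+\varepsilon}$.

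The convex model \reaper{} of Lerman, McCoy, Tropp and Zhang \cite{LMTZ15} minimizes over the convex hull of the orthogonal projectors of a given rank. Beinert and Steidl \cite{BS20} added a nuclear norm penalty with weight $\alpha$, so that the rank need only be bounded from above. They called this model r\reaper. For an $r$-dimensional target subspace $L$, their performance theorem bounds the trace norm error of the computed projector $\hat\Pi$ by
\[
\frac{8\RL}{\min\{\alpha,\ \PL/\sqrt{2r}-\alpha\}} .
\]
Here $\RL$ is the sum of the distances of the data from $L$, and the permeance $\PL$ measures how well the data fill $L$. As far as we know, this bound and its counterpart in \cite{LMTZ15} are still the best deterministic error estimates for the two models. For Gaussian data with noise of size $\sigma$ per coordinate, both are at best of order $\sigma\sqrt{nr}$, whatever the number of samples.

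In this paper, we strengthen the theorem of Beinert and Steidl in three ways.
\begin{itemize}
\item[(i)] Let $\WL\le\RL$ be the largest total residual in a single direction. If $\WL<\alpha$ and $r\alpha^2+2\RL\alpha<\PL^2$, then every minimizer has rank $r$, and the errors in the spectral, Frobenius and trace norm are at most
\[
\WL/\alpha,\qquad \sqrt\pi\,\WL/\alpha,\qquad 2\RL/\alpha .
\]
The first and the last constant are sharp. For a suitable $\alpha$, the model is minimax optimal up to a factor of six. Unregularized \reaper{} satisfies no bound of order $\WL/\PL$, even for $r=1$.
\item[(ii)] We admit outliers that do not enter the residuals. Whenever the bound of \cite{LMTZ15} is finite, r\reaper{} with a suitable $\alpha$ satisfies a bound that is at least as good. Our estimates remain applicable for residuals $\RL$ that are $r$ times larger, and beyond.
\item[(iii)] We prove a deterministic bound that is sensitive to cancellations in the noise. For Gaussian data it gives the minimax rate $\sigma\sqrt{nr/N}$ in the Frobenius norm, with an $\alpha$ that depends neither on $r$ nor on $\sigma$.
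\end{itemize}
The proofs in \cite{BS20,LMTZ15} compare values of the objective. Ours start from an exact identity for the angles between $L$ and the range of a minimizer, in the spirit of the $\sin\Theta$ theorem of Davis and Kahan \cite{DK70}.

We proceed as follows. Section~\ref{sec:not} collects the notation, and Section~\ref{sec:model} recalls the model and the known estimates. The identity is derived in Section~\ref{sec:struct}. Sections~\ref{sec:perf}, \ref{sec:out} and \ref{sec:noise} contain the results (i), (ii) and (iii). Lower bounds are given in Section~\ref{sec:opt}, and Section~\ref{sec:concl} names some open questions.

\section{Notation and preliminaries}\label{sec:not}

The facts in this section are standard; see \cite{Bha97,Roc70}.

\paragraph{Linear algebra.}
We write $\|x\|$ for the Euclidean norm and $e_j$ for the unit vectors. We set $\tilde x:=x/\|x\|$ and $\tilde0:=0$; on matrices, the tilde acts column by column. Matrices carry the inner product $\langle A,B\rangle=\tr(A^\top B)$ and the Schatten norms $\|\cdot\|_{S_p}$. For $p=1,2,\infty$, these are the trace norm $\|\cdot\|_{\tr}$, the Frobenius norm $\|\cdot\|_F$ and the spectral norm $\|\cdot\|_2$. The symbol $\preceq$ denotes the semidefinite order of symmetric matrices. All projectors are orthogonal, and $\Pi^\perp:=I-\Pi$.

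Two projectors $\Pi_1,\Pi_2$ split $\R^n$ into mutually orthogonal, jointly invariant lines and planes, and both have rank one on each of the planes. On a plane with principal angle $\phi$, the difference $\Pi_1-\Pi_2$ has the singular value $\sin\phi$ twice, and $\Pi_1\Pi_2^\perp$ has it once. Adding the contributions of the lines, we get
\begin{equation}\label{eq:twoproj}
\|\Pi_1-\Pi_2\|_{S_p}^p=2\|\Pi_1\Pi_2^\perp\|_{S_p}^p+\rank\Pi_2-\rank\Pi_1,\qquad 1\le p<\infty .
\end{equation}
For equal ranks, we also have $\|\Pi_1-\Pi_2\|_2=\|\Pi_1\Pi_2^\perp\|_2$.

\paragraph{Convex analysis.}
A vector $u$ is a subgradient of $\|\cdot\|$ at $x$ if and only if $\|u\|\le1$ and $x=\|x\|u$. A matrix $H$ is a subgradient of $\theta\|\cdot\|_{\tr}$, $\theta>0$, at $B$ if and only if
\begin{equation}\label{eq:subgr}
\|H\|_2\le\theta\qquad\text{and}\qquad\langle H,B\rangle=\theta\|B\|_{\tr}.
\end{equation}
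All objectives below are finite and convex, so the sum and chain rules for subdifferentials apply.

\section{Regularized \reaper}\label{sec:model}

Let $X=(x_1|\dots|x_N)\in\R^{n,N}$, let $d\ge1$ be an integer, and let $\alpha>0$. The r\reaper{} problem is
\begin{equation}\label{eq:model}
\min_P\ F(P):=\sum_{k=1}^N\|x_k-Px_k\|+\alpha\|P\|_{\tr}
\quad\text{subject to}\quad 0\preceq P\preceq I,\ \ \tr P\le d .
\end{equation}
Dropping the penalty and requiring $\tr P=d$ gives \reaper.

Throughout, $\hat P$ is an arbitrary minimizer of \eqref{eq:model}, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The output $\hat\Pi$ is the projector onto the span of the eigenvectors with $\lambda_j\ge\frac12$ and $j\le d$. Among the projectors of rank at most $d$, it is closest to $\hat P$ in every Schatten norm \cite[Prop.~5.7]{BS20}.

Fix a subspace $L$ of dimension $r$ with $1\le r\le d$, and let $\Pi$ be its projector. We decompose
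\[
x_k=y_k+z_k,\qquad y_k:=\Pi x_k,\quad z_k:=\Pi^\perp x_k,\qquad Z:=(z_1|\dots|z_N).
\]
Fix also any set $\mathcal I\subseteq\{1,\dots,N\}$ of \emph{inliers}. The other indices are \emph{outliers}, and the subscripts ``in'' and ``out'' select the corresponding columns of a matrix. The \emph{permeance}, the \emph{total residual} and the \emph{alignment} of \cite{LMTZ15} are
\[
\PL:=\min_{v\in L,\ \|v\|=1}\sum_{k\in\mathcal I}|\langle v,x_k\rangle|,\qquad
\RL:=\sum_{k\in\mathcal I}\|z_k\|,\qquad
\AL:=\|X_\out\|_2\,\|\tilde Z_\out\|_2 .
\]
We always assume $\PL>0$. If all points are counted as inliers, then $\AL=0$, and \cite[Thm.~6.2]{BS20} states that
\begin{equation}\label{eq:BS}
\|\hat\Pi-\Pi\|_{\tr}\le\frac{8\RL}{\gamma_L-|\gamma_L-\alpha|}
\qquad\text{for }\alpha<2\gamma_L,\quad\text{where }\gamma_L:=\frac{\PL}{2\sqrt{2r}} .
\end{equation}
For the output $\Pi_\star$ of \reaper{} with $d=r$, and outliers outside $L$, \cite[Thm.~2.1]{LMTZ15} gives
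\begin{equation}\label{eq:LMTZ}
\|\Pi_\star-\Pi\|_{\tr}\le\frac{4\RL}{\PL/(4\sqrt r)-\AL-\RL}
\end{equation}
if the denominator is positive.

We will use the \emph{directional residual}
\[
\WL:=\max_{\|v\|\le1}\sum_{k\in\mathcal I}|\langle v,z_k\rangle| .
\]
It satisfies $\WL\le\RL\le\sqrt{\pi n/2}\,\WL$; see \eqref{eq:gauss} below. For a large sample of isotropic noise in $L^\perp$, the ratio $\RL/\WL$ is of order $\sqrt{n-r}$.

\section{Structure of the minimizers}\label{sec:struct}

Let $T$ be the projector onto the range of $\hat P$. We abbreviate
\[
Q:=I-\hat P,\qquad \ell_k:=\|Qx_k\|,\qquad E:=\sum_{k\in\mathcal I}\ell_k,\qquad q:=1-\lambda_r,
\]
\[
\rho:=\rank\hat P,\qquad s:=\rank\hat\Pi,\qquad b_p:=\|T\Pi^\perp\|_{S_p}.
\]

Our starting point is that neither the symmetry of $P$ nor the constraint $0\preceq P\preceq I$ needs a Lagrange multiplier. The proof uses the quadratic majorization behind iteratively reweighted least squares. The solution of the quadratic problem by spectral shrinkage is known from \cite{FVR11,LMTZ15}.

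\begin{proposition}[Dual description]\label{prop:dual}
There are $\theta\ge\alpha$ and $U=(u_1|\dots|u_N)$ with $\|u_k\|\le1$ and $Qx_k=\ell_ku_k$ such that $H:=UX^\top$ satisfies
\[
\|H\|_2\le\theta\qquad\text{and}\qquad TH=\theta T .
\]
Moreover, $\theta=\alpha$ unless $\tr\hat P=d$. In particular,
\begin{equation}\label{eq:key}
\theta\,T\Pi^\perp=TUZ^\top .
\end{equation}
\end{proposition}

\begin{proof}
The zero matrix satisfies the trace constraint strictly. Hence there is $\theta\ge\alpha$, equal to $\alpha$ if $\tr\hat P<d$, such that $\hat P$ minimizes
\[
\Phi(B):=\sum_{k=1}^N\|x_k-Bx_k\|+\theta\|B\|_{\tr}
\]
subject to $0\preceq B\preceq I$. We claim that $\hat P$ minimizes $\Phi$ on all of $\R^{n,n}$.

Given $B_0\in\R^{n,n}$ and $\varepsilon>0$, put $w_k:=(\|x_k-B_0x_k\|+\varepsilon)^{-1}$ and
\[
\Psi(B):=\frac12\sum_{k=1}^N\bigl(w_k\|x_k-Bx_k\|^2+w_k^{-1}\bigr)+\theta\|B\|_{\tr}.
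\]
Then $\Phi\le\Psi$ and $\Psi(B_0)\le\Phi(B_0)+N\varepsilon/2$. Let $C:=\sum_kw_kx_kx_k^\top$ and $B_*:=f(C)$, where $f(t):=1-\theta/\max\{t,\theta\}$. The negative gradient of the quadratic part of $\Psi$ at $B_*$ is $(I-B_*)C$. This matrix arises from $C$ by replacing each eigenvalue $t$ with $\min\{t,\theta\}$, so it satisfies \eqref{eq:subgr} at $B_*$. Thus $B_*$ minimizes $\Psi$. Since $0\preceq B_*\preceq I$, we obtain
\[
\Phi(\hat P)\le\Phi(B_*)\le\Psi(B_*)\le\Psi(B_0)\le\Phi(B_0)+N\varepsilon/2 ,
\]
and the claim follows as $\varepsilon\to0$.

Consequently, $0\in\partial\Phi(\hat P)$. This means that there are subgradients $u_k$ of $\|\cdot\|$ at $Qx_k$ with $\|H\|_2\le\theta$ and $\langle H,\hat P\rangle=\theta\tr\hat P$. Every unit eigenvector $v$ of $\hat P$ with positive eigenvalue then satisfies $\langle v,Hv\rangle=\theta$, which forces $H^\top v=\theta v$. Hence $TH=\theta T$. Multiplying by $\Pi^\perp$ from the right gives \eqref{eq:key}.
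\end{proof}

The identity \eqref{eq:key} keeps the range of $\hat P$ close to $L$. The permeance ensures that no direction of $L$ is lost. The second estimate in the next lemma goes back to \cite{LMTZ15}; see also \cite[Lem.~6.1]{BS20}.

\begin{lemma}[Role of the permeance]\label{lem:perm}
We have
\[
\PL^2\,q\le\theta E\qquad\text{and}\qquad\PL\|Q\Pi\|_F\le E+\RL .
\]
\end{lemma}

\begin{proof}
For the first estimate, we may assume $q>0$. Choose a unit vector $v\in L$ orthogonal to the first $r-1$ eigenvectors of $\hat P$. On the remaining eigenvectors, the eigenvalues of $Q$ are at least $q$. Hence $v=Qv'$ with $\|v'\|\le1/q$, and $\langle v,x_k\rangle=\ell_k\langle v',u_k\rangle$. By the Cauchy--Schwarz inequality,
\[
\PL^2\le\Bigl(\sum_{k\in\mathcal I}\ell_k|\langle v',u_k\rangle|\Bigr)^2
\le E\sum_{k=1}^N\ell_k\langle v',u_k\rangle^2=E\,\langle v',Hv\rangle\le\frac{\theta E}{q}.
\]

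For the second estimate, we may assume $Q\Pi\ne0$. Let $\sigma_j$ be its nonzero singular values and $v_j\in L$ the right singular vectors. Concavity of the square root gives $\|Qy_k\|\ge\|Q\Pi\|_F^{-1}\sum_j\sigma_j^2|\langle v_j,x_k\rangle|$. Now sum over $\mathcal I$ and use $\|Qy_k\|\le\ell_k+\|z_k\|$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $p\in\{1,2\}$. Then $\rho-r\le b_p^p$. If $q\le\frac12$ or $\tr\hat P=d$, then
\[
\|\hat\Pi-\Pi\|_{S_p}^p\le3b_p^p .
\]
\end{lemma}

\begin{proof}
The range of $T$ meets $L^\perp$ in dimension at least $\rho-r$, and $T\Pi^\perp$ is the identity on the intersection. This proves the first claim.

Since $\hat\Pi=\hat\Pi T$, formula \eqref{eq:twoproj} yields $\|\hat\Pi-\Pi\|_{S_p}^p\le2b_p^p+r-s$. We are done if $s\ge r$, and in particular if $q\le\frac12$. Suppose that $s<r$ and $\tr\hat P=d$. Then $s<d$, so $\lambda_j<\frac12$ for $j>s$. Hence $r\le\tr\hat P\le s+(\rho-s)/2$, that is, $r-s\le\rho-r\le b_p^p$.
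\end{proof}

\section{Performance analysis}\label{sec:perf}

We first estimate the inlier part of the right-hand side of \eqref{eq:key}. The Frobenius bound is a form of the little Grothendieck inequality, see \cite{Pis12}. We include its classical Gaussian proof.

\begin{lemma}\label{lem:groth}
We have
\[
\|U_\inn Z_\inn^\top\|_2\le\WL,\qquad
\|U_\inn Z_\inn^\top\|_F\le\sqrt{\pi/2}\;\WL,\qquad
\|U_\inn Z_\inn^\top\|_{\tr}\le\RL .
\]
\end{lemma}

\begin{proof}
The matrix equals $\sum_{k\in\mathcal I}u_kz_k^\top$ with $\|u_k\|\le1$, so the first and the last bound follow from the triangle inequality. For $B\in\R^{n,n}$ and a standard Gaussian vector $g$, we have
\begin{equation}\label{eq:gauss}
\sum_{k\in\mathcal I}\|Bz_k\|=\sqrt{\tfrac\pi2}\;\mathbb E\sum_{k\in\mathcal I}|\langle B^\top g,z_k\rangle|
\le\sqrt{\tfrac\pi2}\;\WL\,\mathbb E\|B^\top g\|\le\sqrt{\tfrac\pi2}\;\WL\|B\|_F .
\end{equation}
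The left-hand side is at least $\langle B,U_\inn Z_\inn^\top\rangle$, which gives the second bound.
\end{proof}

Let
\[
\alpha_L:=\frac{\PL^2}{\RL+\sqrt{\RL^2+r\PL^2}}
\]
be the positive solution of $r\alpha^2+2\RL\alpha=\PL^2$. We can now state our main result in the setting of \eqref{eq:BS}.

\begin{theorem}\label{thm:main}
Let all points be counted as inliers. Then every minimizer $\hat P$ of \eqref{eq:model} has the following properties.
\begin{itemize}
\item[i)] For every $\alpha>0$,
\[
\rank\hat P\le r+\min\Bigl\{\frac{\RL}{\alpha},\ \frac{\pi\WL^2}{2\alpha^2}\Bigr\}.
\]
\item[ii)] If $\WL<\alpha<\alpha_L$, then $\rank\hat P=\rank\hat\Pi=r$ and
\[
\|\hat\Pi-\Pi\|_2\le\frac{\WL}{\alpha},\qquad
\|\hat\Pi-\Pi\|_F\le\frac{\sqrt\pi\,\WL}{\alpha},\qquad
\|\hat\Pi-\Pi\|_{\tr}\le\frac{\min\{2\RL,\sqrt{2\pi r}\,\WL\}}{\alpha}.
\]
\item[iii)] If $\alpha\le2\gamma_L$, then $\|\hat\Pi-\Pi\|_{\tr}\le4\RL/\alpha$. If in addition $\WL<\alpha<\alpha_L$, then
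\[
\|\hat\Pi-\Pi\|_F\le3\sqrt2\,\RL/\PL .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:key}, Lemma~\ref{lem:groth} and $\theta\ge\alpha$, we have
\begin{equation}\label{eq:bp}
b_\infty\le\WL/\alpha,\qquad b_2\le\sqrt{\pi/2}\;\WL/\alpha,\qquad b_1\le\RL/\alpha .
\end{equation}
Further, $F(\hat P)\le F(\Pi)$ and $\tr\hat P\ge r(1-q)$ imply
\begin{equation}\label{eq:E}
E\le\RL+\alpha rq .
\end{equation}

i) Combine \eqref{eq:bp} with the first claim of Lemma~\ref{lem:round}.

ii) Since $b_\infty<1$, the range of $T$ meets $L^\perp$ trivially, so $\rho\le r$. If $\tr\hat P=d$, then $r\le\tr\hat P\le\rho\le r$, which forces $q=0$. Otherwise $\theta=\alpha$. In both cases, Lemma~\ref{lem:perm} and \eqref{eq:E} give
\begin{equation}\label{eq:q}
q\,(\PL^2-r\alpha^2)\le\alpha\RL .
\end{equation}
As $\PL^2-r\alpha^2>2\alpha\RL$, we get $q<\frac12$. Hence $s=\rho=r$ and $\hat\Pi=T$. The error bounds now follow from \eqref{eq:twoproj} and \eqref{eq:bp}. For the second trace norm bound, use that $\hat\Pi-\Pi$ has rank at most $2r$.

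iii) The assumption means $\PL^2-r\alpha^2\ge r\alpha^2$. If $q\le\frac12$ or $\tr\hat P=d$, then Lemma~\ref{lem:round} bounds the trace norm error by $3\RL/\alpha$. Otherwise $\theta=\alpha$, so \eqref{eq:q} holds with $q>\frac12$. Then $r<2\RL/\alpha$ and $s<r$, and therefore
\[
\|\hat\Pi-\Pi\|_{\tr}\le r+s<4\RL/\alpha .
\]
Under the additional assumption, \eqref{eq:q} holds by the proof of ii) and gives $\alpha rq\le\RL$. Thus $E\le2\RL$ by \eqref{eq:E}. Using $\hat\Pi=T$, $T^\perp=T^\perp Q$ and Lemma~\ref{lem:perm}, we conclude
\[
\|\hat\Pi-\Pi\|_F=\sqrt2\,\|T^\perp Q\Pi\|_F\le3\sqrt2\,\RL/\PL .\qedhere
\]
\end{proof}

\begin{remark}
Part iii) improves \eqref{eq:BS} for all data and all admissible $\alpha$, and it removes the pole at $\alpha=2\gamma_L$. If the right-hand side of \eqref{eq:BS} is less than $8$, then $\WL\le\RL<\alpha$ and $r\alpha^2+2\RL\alpha\le r(\alpha+\RL)^2<\PL^2$, so part ii) applies as well.

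The main gain lies elsewhere. The estimate \eqref{eq:BS} certifies the rank only if $\RL\lesssim\PL/\sqrt r$. In contrast, the interval in ii) is nonempty as soon as
\[
r\WL^2+2\RL\WL<\PL^2 .
\]
Thus $\RL/\PL$ may be arbitrarily large while the guaranteed error is arbitrarily small. This happens for the second data set in Example~\ref{ex:window}.
\end{remark}

\section{Incorporating outliers}\label{sec:out}

We now allow an arbitrary set $\mathcal I$ and assume
\begin{equation}\label{eq:cond}
2\AL\le\alpha,\qquad 2\sqrt r\,\alpha\le\PL,\qquad 8\RL\alpha\le\PL^2 .
\end{equation}
The first lemma adapts the block decomposition used in \cite{BS20,LMTZ15}.

\begin{lemma}\label{lem:primal}
Under \eqref{eq:cond}, we have
\[
\|\hat P-\Pi\|_{\tr}\le\frac{4\RL}{\alpha-\AL},\qquad
q\le\frac{4\theta\RL}{\PL^2},\qquad
\|\hat\Pi-\Pi\|_F\le\sqrt3\,b_2 .
\]
\end{lemma}

\begin{proof}
Put $\xi:=\tr(\Pi^\perp\hat P\Pi^\perp)\ge0$ and $\zeta:=\|Q\Pi\|_F$. Since $\ell_k\ge\langle\tilde z_k,Qx_k\rangle=\|z_k\|-\langle\tilde z_k,\hat Px_k\rangle$, the outliers satisfy
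\[
\sum_{k\notin\mathcal I}(\|z_k\|-\ell_k)\le\langle\tilde Z_\out X_\out^\top,\Pi^\perp\hat P\rangle
\le\AL\bigl(\|\Pi^\perp Q\Pi\|_{\tr}+\xi\bigr).
\]
We insert this and $r-\tr\hat P=\tr(\Pi Q\Pi)-\xi$ into $F(\hat P)\le F(\Pi)$. With $\eta:=\sqrt{r(\alpha^2+\AL^2)}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:primal}
E+(\alpha-\AL)\xi\le\RL+\alpha\tr(\Pi Q\Pi)+\AL\|\Pi^\perp Q\Pi\|_{\tr}\le\RL+\eta\zeta .
\end{equation}
By \eqref{eq:cond}, we have $\eta\le\frac35\PL$ and $\PL-\eta\ge\sqrt r(\alpha-\AL)$. Lemma~\ref{lem:perm} states that $\PL\zeta\le E+\RL$. Hence \eqref{eq:primal} yields both
\[
(\alpha-\AL)(\xi+\sqrt r\,\zeta)\le2\RL\qquad\text{and}\qquad E\le\RL+\tfrac35(E+\RL).
\]
The matrix $\hat P-\Pi=-Q\Pi-\Pi Q\Pi^\perp+\Pi^\perp\hat P\Pi^\perp$ has trace norm at most $2\sqrt r\,\zeta+\xi$, so the left inequality proves the first claim. The right one reads $E\le4\RL$, and Lemma~\ref{lem:perm} gives the second claim. If $\tr\hat P<d$, then $\theta=\alpha$ and thus $q\le\frac12$ by \eqref{eq:cond}. Hence Lemma~\ref{lem:round} applies in every case and gives the third claim.
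\end{proof}

Next we control the outliers in \eqref{eq:key}. The difficulty is that $u_k$ need not be close to $\tilde z_k$, since an outlier may lie near $L$.

\begin{lemma}\label{lem:outl}
We have
\[
(\theta-\sqrt2\,\AL)\,b_2\le\|TU_\inn Z_\inn^\top\|_F+\sqrt r\,\AL\,q .
\]
\end{lemma}

\begin{proof}
Note that $\|z_k\|\le\|T^\perp x_k\|+\|\Pi^\perp Tx_k\|$, that $T^\perp x_k=\ell_kT^\perp u_k$, and that $\ell_kTu_k=TQx_k$. Together with $\|Tu_k\|^2+\|T^\perp u_k\|^2\le1$, this gives
\begin{align*}
\|z_k\|\,\|Tu_k\|
&\le\|T^\perp u_k\|\,\|TQx_k\|+\|Tu_k\|\,\|\Pi^\perp Tx_k\|\\
&\le\bigl(\|TQx_k\|^2+\|\Pi^\perp Tx_k\|^2\bigr)^{1/2}.
\end{align*}
Let $V$ have the columns $\|z_k\|Tu_k$, $k\notin\mathcal I$. Then $TU_\out Z_\out^\top=V\tilde Z_\out^\top$, and therefore
\[
\|TU_\out Z_\out^\top\|_F\le\|V\|_F\|\tilde Z_\out\|_2\le\AL\bigl(\|TQ\|_F^2+b_2^2\bigr)^{1/2}.
\]
By Lemma~\ref{lem:round},
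\[
\|TQ\|_F^2=\sum_{j\le\rho}(1-\lambda_j)^2\le rq^2+\max\{\rho-r,0\}\le rq^2+b_2^2 .
\]
The outliers thus contribute at most $\AL(\sqrt r\,q+\sqrt2\,b_2)$ to the Frobenius norm in \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:out}
Under \eqref{eq:cond}, we have
\[
\|\hat\Pi-\Pi\|_{\tr}\le\frac{8\RL}{\alpha-\AL}
\qquad\text{and}\qquad
\|\hat\Pi-\Pi\|_F\le\frac{8\WL}{\alpha}+\frac{24\sqrt r\,\AL\RL}{\PL^2}.
\]
In particular, $\hat\Pi=\Pi$ if the inliers lie in $L$.
\end{theorem}

\begin{proof}
Since $\hat\Pi$ is a closest projector of rank at most $d$, we have $\|\hat\Pi-\Pi\|_{\tr}\le2\|\hat P-\Pi\|_{\tr}$. Lemma~\ref{lem:primal} then gives the first bound. Put $\beta:=1-1/\sqrt2$. Then $\theta-\sqrt2\AL\ge\beta\theta$, and Lemmas~\ref{lem:groth}, \ref{lem:primal} and \ref{lem:outl} yield
\[
\beta b_2\le\sqrt{\pi/2}\;\WL/\alpha+4\sqrt r\,\AL\RL/\PL^2 .
\]
The second bound follows from $\|\hat\Pi-\Pi\|_F\le\sqrt3\,b_2$ and $\sqrt3/\beta<6$.
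\end{proof}

\begin{remark}
For $\alpha=\PL/(2\sqrt r)$, condition \eqref{eq:cond} reads $\AL\le\PL/(4\sqrt r)$ and $\RL\le\sqrt r\,\PL/4$. This is weaker than the condition $\AL+\RL<\PL/(4\sqrt r)$ needed in \eqref{eq:LMTZ}. Our trace norm bound then equals
\[
\frac{4\RL}{\PL/(4\sqrt r)-\AL/2}.
\]
Its denominator is at least that of \eqref{eq:LMTZ}, and it holds for every $d\ge r$.
\end{remark}

\section{Incorporating cancellations in the noise}\label{sec:noise}

The bounds so far do not change when residuals $z_k$ change their signs. They therefore cannot show that random noise averages out. To capture this effect, we compare $\hat P$ with the solution of an oracle problem that knows $L$. This device is common in the analysis of convex estimators; see \cite{XCS12}.

Let $S_0$ be the minimizer of least Frobenius norm of
\begin{equation}\label{eq:oracle}
\sum_{k=1}^N\bigl(\|Sy_k\|^2+\|z_k\|^2\bigr)^{1/2}-\alpha\tr S
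\qquad\text{subject to}\qquad0\preceq S\preceq\Pi .
\end{equation}
Put $Q_0:=S_0+\Pi^\perp$ and $\ell_k^0:=\|Q_0x_k\|\ge\|z_k\|$. Define weights $\omega_k:=\|z_k\|/\ell_k^0\in[0,1]$, with $\omega_k:=0$ if $z_k=0$. They depend only on $\alpha$, the vectors $y_j$ and the lengths $\|z_j\|$, and not on the directions $\tilde z_j$. Our last two statistics are
\[
\KL:=\Bigl\|\sum_{k\in\mathcal I}\omega_k\tilde z_ky_k^\top\Bigr\|_F,\qquad
\ML:=\Bigl\|\sum_{k\in\mathcal I}\tilde z_kz_k^\top\Bigr\|_2\le\WL .
\]
The first one measures the correlation between noise and signal. We abbreviate $\kappa:=\KL+\sqrt r\,\AL$.

\begin{lemma}\label{lem:cancel}
Assume \eqref{eq:cond} and $\AL+\ML\le\alpha$. Then
\[
\|TU_\inn Z_\inn^\top\|_F\le\frac{4\alpha\RL}{3\PL^2}\,\KL+\ML b_2+\sqrt{\tfrac73\ML\,\kappa\,b_2}\,.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Optimality of the oracle.}
The $k$th summand in \eqref{eq:oracle} is $\|(S+\Pi^\perp)x_k\|$. Hence there are subgradients $u_k^0$ of $\|\cdot\|$ at $Q_0x_k$ such that $H_0:=\sum_ku_k^0x_k^\top$ satisfies
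\begin{equation}\label{eq:VI}
\langle H_0-\alpha I,S-S_0\rangle\ge0\qquad\text{for }0\preceq S\preceq\Pi .
\end{equation}
If $\ell_k^0=0$, we replace $u_k^0$ by $\Pi u_k^0$, which does not affect \eqref{eq:VI}. Then, for all $k$,
\begin{equation}\label{eq:u0}
\Pi^\perp u_k^0=\omega_k\tilde z_k,\qquad
u_k^0z_k^\top=\omega_kS_0y_k\tilde z_k^\top+\omega_k\tilde z_kz_k^\top .
\end{equation}
With $K:=\sum_{k=1}^N\omega_k\tilde z_ky_k^\top$ and $G:=\sum_{k=1}^N\omega_k\tilde z_kz_k^\top$, it follows that
\[
\Pi^\perp H_0\Pi=K,\qquad \Pi H_0\Pi^\perp=S_0K^\top,\qquad\Pi^\perp H_0\Pi^\perp=G .
\]
The outlier parts of $K$ and $G$ have spectral norm at most $\AL$, and that of $K$ has rank at most $r$. Thus $\|K\|_F\le\kappa$ and $0\preceq G\preceq(\ML+\AL)\Pi^\perp\preceq\alpha\Pi^\perp$.

\emph{Step 2: The size of $S_0$.}
We claim that $a:=\|S_0\|_2$ satisfies
\begin{equation}\label{eq:a}
a\le\frac{4\alpha\RL}{3\PL^2}\le\frac16 .
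\end{equation}
Let $a>0$, and let $v\in L$ be a corresponding unit eigenvector. Taking $S=S_0-avv^\top$ in \eqref{eq:VI} shows $\langle v,H_0v\rangle\le\alpha$. Comparing with $S=0$ in \eqref{eq:oracle} shows $E_0:=\sum_{k\in\mathcal I}\ell_k^0\le\RL+\alpha ra$. Since $a\langle v,x_k\rangle=\ell_k^0\langle v,u_k^0\rangle$, we get, as in Lemma~\ref{lem:perm},
\[
a^2\PL^2\le E_0\sum_{k=1}^N\ell_k^0\langle v,u_k^0\rangle^2=E_0\,a\,\langle v,H_0v\rangle\le a\alpha(\RL+\alpha ra).
\]
Now \eqref{eq:a} follows from \eqref{eq:cond}.

\emph{Step 3: The subgradients are close.}
Let $D:=\langle H-H_0,Q-Q_0\rangle$. On the one hand,
\[
D=\sum_{k=1}^N(\ell_k+\ell_k^0)\bigl(1-\langle u_k,u_k^0\rangle\bigr)\ge\frac12\sum_{k\in\mathcal I}\|z_k\|\,\|u_k-u_k^0\|^2 .
\]
On the other hand, $Q-Q_0=P_0-\hat P$, where $P_0:=\Pi-S_0\succeq0$ has trace at most $d$. Proposition~\ref{prop:dual} therefore gives
\[
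\langle H-\alpha I,Q-Q_0\rangle\le(\theta-\alpha)(\tr P_0-\tr\hat P)\le0 .
\]
Splitting into blocks, we also find
\begin{align*}
\langle H_0-\alpha I,Q-Q_0\rangle
={}&\langle H_0-\alpha I,\Pi Q\Pi-S_0\rangle+\langle\alpha\Pi^\perp-G,\Pi^\perp\hat P\Pi^\perp\rangle\\
&-\langle K+KS_0,\Pi^\perp\hat P\Pi\rangle .
\end{align*}
The first two terms are nonnegative by Step 1. Moreover, $\|\Pi^\perp\hat P\Pi\|_F\le\|\Pi^\perp T\|_F=b_2$. Thus $D\le(1+a)\kappa b_2$, and
\begin{equation}\label{eq:close}
\sum_{k\in\mathcal I}\|z_k\|\,\|u_k-u_k^0\|^2\le\tfrac73\,\kappa\,b_2 .
\end{equation}

\emph{Step 4: Conclusion.}
We have $\sum_{k\in\mathcal I}(u_k-u_k^0)z_k^\top=V_1V_2^\top$, where $V_1$ and $V_2$ have the columns $\|z_k\|^{1/2}(u_k-u_k^0)$ and $\|z_k\|^{1/2}\tilde z_k$. Here $\|V_2\|_2^2=\ML$, and \eqref{eq:close} bounds $\|V_1\|_F^2$. This accounts for the square root in the assertion. Finally, \eqref{eq:u0} gives
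\[
\Bigl\|T\sum_{k\in\mathcal I}u_k^0z_k^\top\Bigr\|_F
\le a\,\KL+\Bigl\|T\Pi^\perp\sum_{k\in\mathcal I}\omega_k\tilde z_kz_k^\top\Bigr\|_F\le a\,\KL+\ML b_2 ,
\]
and \eqref{eq:a} completes the proof.
\end{proof}

\begin{theorem}\label{thm:cancel}
Assume \eqref{eq:cond} and $2(\AL+\ML)\le\alpha$. Then
\[
\|\hat\Pi-\Pi\|_F\le48\Bigl(\frac{\RL}{\PL^2}+\frac{\ML}{\alpha^2}\Bigr)\bigl(\KL+\sqrt r\,\AL\bigr).
\]
\end{theorem}

\begin{proof}
With $\beta=1-1/\sqrt2$, we have $\theta-\sqrt2\AL-\ML\ge\beta\theta$. We combine Lemmas~\ref{lem:primal}, \ref{lem:outl} and \ref{lem:cancel} and divide by $\theta\ge\alpha$. This gives
\[
\beta b_2\le\frac{4\RL\kappa}{\PL^2}+\sqrt{\frac{7\ML\kappa\,b_2}{3\alpha^2}}
\le\frac{4\RL\kappa}{\PL^2}+\frac{\beta b_2}{2}+\frac{7\ML\kappa}{6\beta\alpha^2}.
\]
Now use $\|\hat\Pi-\Pi\|_F\le\sqrt3\,b_2$ and $\sqrt3\max\{8/\beta,\,7/(3\beta^2)\}<48$.
\end{proof}

Suppose that, conditionally on all $y_j$ and $\|z_j\|$, the directions $\tilde z_k$ of the inliers are independent and centered. Then the cross terms in $\KL^2$ have mean zero, so
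\begin{equation}\label{eq:EK}
\mathbb E\,\KL^2\le\sum_{k\in\mathcal I}\mathbb E\|y_k\|^2 .
\end{equation}
No further assumption on the distribution is needed. We apply this to the spiked covariance model, for any measurable choice of $\hat\Pi$.

\begin{corollary}[Spiked covariance model]\label{cor:spiked}
There are absolute constants $c,C>0$ with the following property. Let the inliers be $m$ independent samples from $\mathcal N(0,\Sigma+\sigma^2I)$, where $\Pi\preceq\Sigma\preceq2\Pi$. Let the outliers be arbitrary fixed points. Put $\nu:=\min\{m,n\}$, and assume $n\ge2r$, $m\ge400r$ and $0<\sigma^2\le c\,\nu/n$. If
\[
\max\Bigl\{\frac{m}{4\sqrt\nu},\,4\AL\Bigr\}\le\alpha\le\min\Bigl\{\frac{m}{4\sqrt r},\,\frac{m}{64\sigma\sqrt n}\Bigr\},
\]
then there is an event $\Omega$ of probability at least $1-Ce^{-cm}$ such that
\[
\mathbb E\bigl[\mathbf 1_\Omega\|\hat\Pi-\Pi\|_F^2\bigr]\le C\,\frac{\sigma^2nr}{m}\Bigl(1+\frac{\AL^2}{m}\Bigr).
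\]
\end{corollary}

\begin{proof}
We use standard tools from \cite{Ver18}. Let $g_1,\dots,g_m$ be standard Gaussian vectors in $L$. Consider the supremum of $\sum_k(\sqrt{2/\pi}-|\langle v,g_k\rangle|)$ over unit vectors $v\in L$. By symmetrization and contraction, its mean is at most $2\sqrt{mr}\le m/10$, and it is a $\sqrt m$-Lipschitz function of $(g_k)_k$. The covariance of $y_k$ dominates $\Pi$. Gaussian concentration therefore gives $\PL\ge m/2$, except with a probability exponentially small in $m$.

With exceptions of the same kind, we have
\[
\RL\le\sqrt m\,\|Z_\inn\|_F\le2\sigma m\sqrt n,\qquad
\|Z_\inn\|_2\le\sigma(\sqrt n+2\sqrt m),\qquad
\|\tilde Z_\inn\|_2\le C_1\bigl(1+\sqrt{m/n}\bigr).
\]
The last bound follows from \cite[Thms.~3.4.6 and 4.6.1]{Ver18}, because the vectors $\sqrt{n-r}\,\tilde z_k$ are independent, isotropic and sub-Gaussian in $L^\perp$, and $n-r\ge n/2$. Let $\Omega$ be the event on which all four bounds hold. On $\Omega$,
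\[
\ML\le\|\tilde Z_\inn\|_2\|Z_\inn\|_2\le C_2\,\sigma m\sqrt n/\nu,\qquad\text{so}\qquad
\ML/\alpha\le4C_2\,\sigma\sqrt{n/\nu}\le\tfrac14
\]
if $c$ is small enough. Hence the assumptions of Theorem~\ref{thm:cancel} hold on $\Omega$, and
\[
\RL/\PL^2+\ML/\alpha^2\le(8+16C_2)\,\sigma\sqrt n/m .
\]
Finally, \eqref{eq:EK} gives $\mathbb E\,\KL^2\le3mr$.
\end{proof}

\begin{remark}
Suppose that there are no outliers. We may take $c\le1/256$, and then $\alpha=m/(4\sqrt\nu)$ is admissible for all $r$ and $\sigma$ in the corollary. Proposition~\ref{prop:dual} gives $\rho\le m$, so the squared error never exceeds $2m$. If $m\ge C'(r+\log(1/\sigma))$ with a large absolute constant $C'$, the complement of $\Omega$ is therefore negligible, and
\[
\mathbb E\|\hat\Pi-\Pi\|_F^2\lesssim\sigma^2nr/m .
\]
For such $m$, small $\sigma$ and $n\ge2r$, the minimax risk over this class of covariances is of order $\min\{r,\sigma^2nr/m\}$ by Cai, Ma and Wu \cite[Thm.~5]{CMW13}. Thus r\reaper{} is rate optimal. By the corollary, outliers with $\AL\lesssim\sqrt m$ and $4\AL\le\alpha$ do not change the rate on $\Omega$.

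When the Frobenius error is less than one, the rank of $\hat\Pi$ is correct. The trace norm error is then at most $\sqrt{2r}$ times larger, hence of order $\sigma\sqrt{nr}\cdot\sqrt{r/m}$. The bounds \eqref{eq:BS} and \eqref{eq:LMTZ} lack the factor $\sqrt{r/m}$.
\end{remark}

\section{Examples and optimality}\label{sec:opt}

In this section, all points are inliers. To verify minimizers, we use the converse of Proposition~\ref{prop:dual}. Let $P$ be feasible, and let $u_k$ be subgradients of $\|\cdot\|$ at $x_k-Px_k$. If $H=UX^\top$ satisfies $\|H\|_2\le\alpha$ and $\langle H,P\rangle=\alpha\tr P$, then $0\in\partial F(P)$, so $P$ solves \eqref{eq:model}. We also need the Khintchine inequality with Szarek's constant \cite{Sza76},
\begin{equation}\label{eq:khin}
\tfrac1{\sqrt2}\|v\|\le2^{-r}\sum_{\epsilon\in\{\pm1\}^r}|\langle\epsilon,v\rangle|\le\|v\|,\qquad v\in\R^r .
\end{equation}

\begin{example}[The constants]\label{ex:const}
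Let $r=d=1$ and fix any $\alpha>0$. For small $t>0$, choose an integer $m\ge t^{-4}$, and put $h:=\sqrt{1+t^2}$ and $w:=\sqrt{\alpha^2+t^2/h^2}$. Let $L:=\R(e_1+te_2)$, and take the points
\[
x_0:=we_1,\qquad x_{j,\pm}:=\tfrac1{2m}(e_1+te_2\pm e_{j+2}),\quad j=1,\dots,m .
\]
Then $\PL=h+w/h$, $\RL=1+wt/h$ and $\WL\le wt/h+t^2$. As $t\to0$, we have $\PL\to1+\alpha$ and $\RL\to1$, so $\WL<\alpha<\alpha_L$ for small $t$. For $P=e_1e_1^\top$, the subgradients $u_0=(\alpha e_1-\frac the_2)/w$ and $u_{j,\pm}=(te_2\pm e_{j+2})/h$ give
\[
H=\diag\bigl(\alpha,\ t^2/h,\ 1/(hm),\dots,1/(hm)\bigr).
\]
Hence $e_1e_1^\top$ is a minimizer for small $t$. Its spectral error is $t/h\ge(1-o(1))\WL/\alpha$. The spectral bound in Theorem~\ref{thm:main}~ii) is thus sharp for every limiting ratio $\alpha/\PL\in(0,1)$. The Frobenius constant $\sqrt\pi$ cannot be lowered below $\sqrt2$.

For the trace norm, take a single unit vector $x$ at an angle $\phi$ to a line $L$. The interval in ii) is $\sin\phi<\alpha<1-\sin\phi$, and the subgradient $\alpha x$ shows that $xx^\top$ is a minimizer. Its error is $2\sin\phi=2\RL$. Letting $\phi\to0$ and $\alpha\to1$ shows that the constant $2$ is sharp.
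\end{example}

\begin{remark}[The penalty improves the accuracy]
For the first data set above, $e_1e_1^\top$ has trace one, so it also solves \reaper. The ratio of its spectral error to $\WL/\PL$ tends to $(1+\alpha)/\alpha$. This is arbitrarily large if the data are built with a small $\alpha$. On the same data, Theorem~\ref{thm:main}~ii) applies to r\reaper{} with the parameter $\PL/3$ and bounds the error by $3\WL/\PL$. The penalty can therefore reduce the error by an unbounded factor even when the dimension is known.
\end{remark}

\begin{example}[The parameter interval]\label{ex:window}
Take data in $L$ with $\PL>\sqrt r\,\alpha$, add one point $z\perp L$ with $\WL=\|z\|>\alpha$, and let $d>r$. Let $\Pi'$ be the projector onto $L\oplus\R z$. As in the proof of Lemma~\ref{lem:perm}, every feasible $P$ satisfies $\sum_k\|(I-P)y_k\|\ge\PL\tr((I-P)\Pi)/\sqrt r$. Hence
\[
F(P)-F(\Pi')\ge\Bigl(\frac{\PL}{\sqrt r}-\alpha\Bigr)\tr((I-P)\Pi)+(\WL-\alpha)\langle\tilde z,(I-P)\tilde z\rangle+\alpha\tr(P(I-\Pi')) .
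\]
Thus $\Pi'$ is the only minimizer, and the lower end $\WL$ cannot be replaced by a smaller multiple of $\WL$.

For the upper end, let $\tau>0$ and $m\ge\tau^2$. Take $L=\R^r\times\{0\}\subset\R^{r+m}$ and the points
\[
(2^{r+1}m)^{-1}(\epsilon,\pm\tau e_j),\qquad\epsilon\in\{\pm1\}^r,\quad j=1,\dots,m .
\]
Then $1/\sqrt2\le\PL\le1$, $\RL=\tau$ and $\WL=\tau/\sqrt m$, so $4\alpha_L\ge(r+\tau^2)^{-1/2}$. For $P=0$ we have $U=\tilde X$ and $\|H\|_2=(r+\tau^2)^{-1/2}$. The zero matrix is therefore a minimizer for all $\alpha\ge4\alpha_L$. Hence $\alpha_L$ is optimal up to a factor of four for all $r$ and $\tau$, however small $\WL$ is.
\end{example}

Finally, we compare r\reaper{} with arbitrary estimators, including those that know $r$.

\begin{theorem}\label{thm:minimax}
Let $n\ge2r$ and $1\le p\le2$. Let $\mathcal P,\mathcal R,\mathcal W>0$ satisfy $\mathcal W<\mathcal P/\sqrt{2r}$ and $\mathcal R<\sqrt{r/8}\,\mathcal P$. Put
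\[
\delta:=\min\{\sqrt r\,\mathcal W,\mathcal R\}/\mathcal P,\qquad\delta_p:=(2r)^{1/p-1/2}\,\delta .
\]
Consider all pairs $(X,L)$ with $\dim L=r$, $\PL\ge\mathcal P$, $\RL\le\mathcal R$ and $\WL\le\mathcal W$.
\begin{itemize}
\item[i)] For $\alpha=\mathcal P/\sqrt{2r}$ and any $d\ge r$, every such pair satisfies $\|\hat\Pi-\Pi\|_{S_p}\le3\sqrt2\,\delta_p$.
\item[ii)] For every map $X\mapsto B(X)\in\R^{n,n}$, some such pair satisfies $\|B(X)-\Pi\|_{S_p}\ge\frac45\delta_p$.
\end{itemize}
\end{theorem}

\begin{proof}
i) We have $\WL<\alpha\le2\gamma_L$ and $r\alpha^2+2\RL\alpha<\mathcal P^2\le\PL^2$. Parts ii) and iii) of Theorem~\ref{thm:main} bound the Frobenius error by $\min\{\sqrt{2\pi r}\,\mathcal W,3\sqrt2\,\mathcal R\}/\mathcal P\le3\sqrt2\,\delta$. Since $\hat\Pi-\Pi$ has rank at most $2r$, H\"older's inequality gives the claim.

ii) Let $\tan\phi:=\delta/\sqrt{2r}\le\frac12$ with $\phi\in(0,\pi/2)$. Take the points
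\[
\frac{\sqrt2\,\mathcal P}{2^r\cos\phi}\sum_{j=1}^r\epsilon_je_j,\qquad\epsilon\in\{\pm1\}^r,
\]
and the subspaces $L_\pm:=\operatorname{span}\{\cos\phi\,e_j\pm\sin\phi\,e_{r+j}:j=1,\dots,r\}$. By \eqref{eq:khin}, both subspaces have permeance at least $\mathcal P$ and directional residual $\mathcal P\delta/\sqrt r\le\mathcal W$. Their total residual is $\mathcal P\delta\le\mathcal R$. The difference of their projectors has $2r$ singular values equal to $\sin2\phi$. Hence $B(X)$ has distance at least
\[
\tfrac12(2r)^{1/p}\sin2\phi=\frac{\delta_p}{1+\tan^2\phi}\ge\tfrac45\delta_p
\]
from one of them.
\end{proof}

\section{Conclusion}\label{sec:concl}

The minimizers of r\reaper{} also solve an unconstrained problem, whose optimality condition describes the angles to the target subspace exactly. From this we have obtained exact rank recovery, error bounds free of the ambient dimension, robustness to outliers, and the minimax rate under Gaussian noise.

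Several questions remain open. The best Frobenius constant in Theorem~\ref{thm:main}~ii) lies between $\sqrt2$ and $\sqrt\pi$. We do not claim that the outlier terms in Theorems~\ref{thm:out} and \ref{thm:cancel} are optimal. Unlike these two theorems, Corollary~\ref{cor:spiked} does not cover outliers that are chosen after seeing the noise. Finally, our rank bounds concern minimizers. Bounds for the primal-dual iterates would justify the low-rank assumption behind the matrix-free algorithm of \cite{BS20}.

\end{document}
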